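\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE \bf Passivity, Finite Regret, and Convergent Learning\\ under Unknown Payoff Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicator dynamics loses its finite regret when payoffs arrive through a first-order lag. We determine how much of this fragility is unavoidable. Each action's payoff is observed through its own unknown stable filter, of arbitrary order and dead time. We construct a single continuous-time learning dynamic model that has finite regret through every minimum-phase filter, without identifying the filter. Conversely, a dead time or a right-half-plane zero forces regret of order $\sqrt T$ even on a learner who knows the filter. The same model has regret $O(\sqrt{T\log T})$ under every bounded payoff perturbation with bounded integral, and this rate is optimal among learners that have finite regret on unperturbed payoffs. Finally, the model converges to the set of Nash equilibria in every Lipschitz contractive game through every such filter, minimum phase or not, with no condition relating the latency to the game. The positive results follow from one dissipation inequality, which makes the learner passive with respect to infinitely many candidate payoff signals at once.
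\end{abstract}

\section{INTRODUCTION}
In continuous time, regularized learning keeps regret below a constant \cite{kwon}. Cheung and Piliouras \cite{cheung} explained this through passivity, a tool that also yields convergence in contractive games \cite{fox}. Abdelraouf, Piliouras, and Shamma \cite{aps} extended the connection to strategic higher-order dynamics. They also showed that the guarantee is fragile: behind a first-order lag, replicator dynamics can accumulate regret at a linear rate. Since measured payoffs usually lag behind true ones by an unknown amount, this raises a basic question. Can any learner keep finite regret and convergence under latency that it does not know?

Later work has analyzed replicator dynamics behind a fixed filter. One family of anticipatory filters never lowers the reward \cite{dominance}. A strictly passive filter in parallel with the integrator gives local convergence in contractive games \cite{ags1}, while a non-passive one destabilizes some strictly contractive game \cite{ags2}. In discrete time, delayed or aggregated feedback on adversarial linear payoffs leads to square-root regret \cite{weinberger,joulani,composite,ryabchenko}. Convergence under delay has been obtained from strict stability assumptions on the game \cite{zhou}, or from parameters chosen according to the delay \cite{park,fujimoto}. To our knowledge, no previous learner has finite regret through all minimum-phase filters, or converges in all Lipschitz contractive games through all stable filters.

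The obstacle is that the filter cannot be identified. The true payoff is never revealed, and different filters explain one observation by different payoffs. We therefore make the learner passive for all of these explanations simultaneously. Several ingredients have precedents. Acting on a worst-case explanation is the certainty-equivalence idea of $H^\infty$ control \cite{basar}, and controlling a Hilbert space of tests at once resembles defensive forecasting \cite{vovk}. We use the strategic higher-order feedback of \cite{aps,gao} and a monotone gain as in adaptive stabilization \cite{willems}. In games, we offset payoff variation against strategy variation as in \cite{syrgkanis}.

The paper establishes the following results.
\begin{itemize}
\item A higher-order projection dynamics is passive with respect to a whole Hilbert space of candidate payoffs (Section \ref{sec:passivity}).
\item One instance of it, with no parameter to tune, has finite regret through every minimum-phase channel. Its regret is $O(\sqrt{T\log T})$ whenever the payoff error and its integral are bounded (Section \ref{sec:finite}).
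\item Both statements are sharp. No learner has finite regret through a nonminimum-phase channel, and no finite-regret learner improves the rate $\sqrt{T\log T}$ (Section \ref{sec:lower}).
\item The same instance converges in every Lipschitz contractive game, including zero-sum games, through every channel (Section \ref{sec:games}).
\end{itemize}

\section{NOTATION}
The simplex is $\Delta_n\subset\R^n$ with $n\ge2$, and its vertices are $e_i$. We write $\Pi$ for the Euclidean projection onto $\Delta_n$ and $\sigma$ for the softmax function. The Euclidean norm is $|\cdot|$. Hilbert space and operator norms are $\|\cdot\|$, and $\Phi^*$ is the adjoint of $\Phi$. The map $\sat_c$ projects $\R$ onto $[-c,c]$.

Signals vanish at negative times and $*$ is convolution. We set $\langle f,g\rangle_T=\int_0^Tf^\top g\,dt$ and $\|f\|_T^2=\langle f,f\rangle_T$. Relations involving time derivatives hold almost everywhere. The letter $C$ denotes constants that do not depend on time or on the comparison strategy.

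\section{Background}
\subsection{Online Learning with Latency}
The true payoff is $p:\R_+\to\R^n$ and the observed payoff is $y:\R_+\to\R^n$. Both are measurable and locally bounded. A \emph{learner} is any rule that produces a measurable strategy $x(t)\in\Delta_n$ from the restriction of $y$ to $[0,t]$. Regret is measured in true payoffs:
\[
R_T(\bar x)=\langle p,\bar x-x\rangle_T,\qquad R_T=\max_{\bar x\in\Delta_n}R_T(\bar x).
\]
The \emph{backlog} is the payoff earned but not yet reported,
\[
b(t)=\int_0^t\bigl(p(t')-y(t')\bigr)\,dt'.
\]

\begin{definition}[Channel]
A channel generates $y$ by
\begin{align*}
\dot\chi_i(t)&=A_i\chi_i(t)+B_ip_i(t-\tau_i),\\
y_i(t)&=C_i\chi_i(t)+D_ip_i(t-\tau_i),\qquad i=1,\dots,n,
\end{align*}
where $\tau_i\ge0$, $A_i$ is Hurwitz, and the transfer function $g_i$ from $p_i$ to $y_i$ satisfies $g_i(0)=1$. The initial state $\chi(0)$ is not known to the learner.

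The channel is \emph{minimum phase} if all $\tau_i=0$ and no $g_i$ vanishes in $\operatorname{Re}s\ge0$. It is \emph{nonminimum phase} if some $\tau_i>0$ or some $g_i$ has a zero in $\operatorname{Re}s>0$.
\end{definition}

The only channels of neither type have zeros on the imaginary axis. The condition $g_i(0)=1$ says that all payoff is eventually reported. A common positive gain can be absorbed into $p$, whereas unknown unequal gains would hide the ranking of constant payoffs.

Write $y_i=\gamma_i*p_i+w_i$. Here the impulse response $\gamma_i$ is a signed measure with total mass one and exponential tails, and the free response $w_i$ decays exponentially. With $\bar\gamma_i(a)=\gamma_i((a,\infty))$,
\begin{equation}\label{eq:backlog}
b_i(t)=(\bar\gamma_i*p_i)(t)-\int_0^tw_i .
\end{equation}
Hence every channel has bounded backlog when $p$ is bounded.

A learner has \emph{finite regret through a channel} if, for each $M$, $R_T$ is bounded above uniformly over $T$, over payoffs with $\sup|p|\le M$, and over $|\chi(0)|\le M$.

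\subsection{Passivity}
A system is passive from a signal $f$ to a signal $g$ if $\langle f,g\rangle_T$ has a lower bound that is independent of $T$ and of the trajectory. Passivity from $p$ to $x-\bar x$ for all $\bar x$ gives finite regret \cite{cheung,aps}. In our setting $p$ is not an input available to the learner.

\subsection{Population Games}
A game is a continuous map $F:\Delta_n\to\R^n$. Its set $\mathbb{NE}(F)$ of Nash equilibria is nonempty and consists of the points $x^*$ with $(\bar x-x^*)^\top F(x^*)\le0$ for all $\bar x\in\Delta_n$. The game is \emph{contractive} \cite{hofbauer} if
\[
(x-x')^\top(F(x)-F(x'))\le0\quad\text{for all }x,x'\in\Delta_n.
\]

\section{Simultaneous Passivity}\label{sec:passivity}
Let $\cH$ be a real Hilbert space. A \emph{feature map} is a locally Lipschitz family of linear operators $\Phi(t):\cH\to\R^n$, computed causally from $y$, with
\[
\Phi(0)=0,\qquad \|\Phi(t)\|\le\tfrac12 .
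\]
Each $u\in\cH$ represents the hypothesis that the backlog is $\Phi(t)u$, so that the true payoff is $y+\dot\Phi u$.

Put $\lambda(t)=(1+t)^2$. The Adaptive-Higher-Order Projection (AHO-P) dynamics is
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot z&=y-(v-x), & \dot\zeta&=\dot\Phi^*x,\\
\dot\xi&=x-\xi, & \dot\eta&=\lambda(t)(x-\eta),\\
\dot\rho&=\tfrac14\rho\,|x-\xi|^2,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:out}
x=\Pi(v),\quad v=\frac{z+\Phi\theta}{\rho}-\xi-\eta,\quad\theta=\Phi^*x-\zeta .
\end{equation}
Initially $z=0$, $\zeta=0$, $\rho=1$, and $\xi,\eta$ are the uniform strategy. The score $z$ integrates the observed payoff, with an anti-windup term $v-x$. The vector $\theta$ is the hypothesis on which the learner currently acts. The states $\xi$ and $\eta$ are a slow and a fast strategic filter, and $1/\rho$ is the learning rate.

Since $\|\Phi\Phi^*\|/\rho\le1/4$, equation \eqref{eq:out} is a contraction in $x$. Its solution is unique and locally Lipschitz in $\Phi$ and the states. Moreover $\xi,\eta\in\Delta_n$, $1\le\rho\le e^{t/2}$, and the equations for $z,\zeta$ have linear growth. Thus \eqref{eq:dyn} has a unique global solution, and
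\begin{equation}\label{eq:rho}
\|x-\xi\|_T^2=4\log\rho(T).
\end{equation}

\begin{theorem}[Simultaneous passivity]\label{thm:passive}
(AHO-P) dynamics is passive from $y+\dot\Phi u$ to $x-\bar x$ for every $u\in\cH$ and every $\bar x\in\Delta_n$. More precisely,
\begin{multline}\label{eq:main}
\langle y+\dot\Phi u,\bar x-x\rangle_T+\rho(T)+\tfrac14\|\theta(T)-u\|^2\\
+\int_0^T\lambda|x-\eta|^2dt\le4+\tfrac12\|u\|^2 .
\end{multline}
\end{theorem}

\begin{proof}
For $x'\in\Delta_n$ and $u'\in\cH$, define
\begin{align*}
k_t(x')&=1+\tfrac12|x'|^2+x'^\top(\xi+\eta)-\tfrac12|\xi|^2-\tfrac12|\eta|^2,\\
\Lambda_t(x',u')&=x'^\top(z+\Phi u')-\langle u',\zeta\rangle-\tfrac12\|u'\|^2-\rho k_t(x').
\end{align*}
Both $x'^\top\xi-\frac12|\xi|^2$ and $x'^\top\eta-\frac12|\eta|^2$ lie in $[-\frac12,\frac12]$, so $0\le k_t\le5/2$. The quadratic part of $\Lambda_t$ satisfies
\[
x'^\top\Phi u'-\tfrac12\|u'\|^2-\tfrac\rho2|x'|^2\le-\tfrac14\bigl(|x'|^2+\|u'\|^2\bigr)
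\]
on $\R^n\times\cH$. Hence $\Lambda_t$ has a unique maximizer on $\Delta_n\times\cH$. The optimality conditions are exactly \eqref{eq:out}, so the maximizer is $(x,\theta)$, and
\[
V(t):=\Lambda_t(x,\theta)-\Lambda_t(\bar x,u)\ge\tfrac14\|\theta-u\|^2 .
\]

Let $N=v-x$. For fixed $(x',u')$, the equations for $z$ and $\zeta$ give
\[
\partial_t\Lambda_t=x'^\top(y-N)+(x'-x)^\top\dot\Phi u'-\partial_t\bigl(\rho k_t(x')\bigr).
\]
At $x'=x$ the middle term vanishes, whatever $u'$ is. Also,
\begin{align*}
\partial_t\bigl(\rho k_t(x')\bigr)\big|_{x'=x}&=\dot\rho k_t(x)+\rho|x-\xi|^2+\rho\lambda|x-\eta|^2\\
&\ge4\dot\rho+\lambda|x-\eta|^2 .
\end{align*}
The maximizer is unique and continuous in $t$. By the envelope theorem, the derivative of $\max\Lambda_t$ is $\partial_t\Lambda_t$ evaluated at $(x,\theta)$. Finally, $(x-\bar x)^\top N\ge0$ because $x=\Pi(v)$. Therefore
\[
\dot V\le(x-\bar x)^\top(y+\dot\Phi u)-4\dot\rho-\lambda|x-\eta|^2+\tfrac{d}{dt}\bigl(\rho k_t(\bar x)\bigr).
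\]
The initial conditions give $V(0)\le k_0(\bar x)+\frac12\|u\|^2$. Integrating,
\begin{multline*}
\langle y+\dot\Phi u,\bar x-x\rangle_T+V(T)+\int_0^T\lambda|x-\eta|^2dt\\
\le\tfrac12\|u\|^2-4(\rho(T)-1)+\tfrac52\rho(T),
\end{multline*}
which implies \eqref{eq:main}.
\end{proof}

\begin{example}
The latency studied in \cite{aps} is $\dot y=a(p-y)$ with $a>0$. Suppose $\sup|p|\le1$ and $|y(0)|\le1$. Take $\cH=\R$ and $\Phi(t)=(y(t)-y(0))/4$. Then $p=y+\dot\Phi u$ for $u=4/a$, and Theorem \ref{thm:passive} gives
\[
R_T\le3+8/a^2 .
\]
Thus one finite-dimensional model, which does not involve $a$, has finite regret for every $a>0$.
\end{example}

In general, the features represent the backlog only approximately. The two strategic filters absorb the errors.

\begin{proposition}\label{prop:residual}
Suppose $b=\Phi u+r+f+c$, where $c$ is constant, $r$ and $f$ are locally absolutely continuous, $|r|\le B$, and $\lambda|f|+|\dot f|\le K$. Then
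\begin{multline}\label{eq:residual}
R_T(\bar x)+\rho(T)+\tfrac14\|\theta(T)-u\|^2\\
\le C_0+2\|r-\dot r\|_T\sqrt{\log\rho(T)},
\end{multline}
with $C_0=4+\frac12\|u\|^2+3(B+K)+\frac14K^2$.
\end{proposition}

\begin{proof}
We have $p=y+\dot\Phi u+\dot r+\dot f$. Integration by parts gives
\begin{align*}
\langle\dot r,\bar x-x\rangle_T&=\bigl[r^\top(\bar x-\xi)\bigr]_0^T+\langle r-\dot r,x-\xi\rangle_T,\\
\langle\dot f,\bar x-x\rangle_T&=\bigl[f^\top(\bar x-\eta)\bigr]_0^T+\langle\lambda f-\dot f,x-\eta\rangle_T .
\end{align*}
The boundary terms total at most $2\sqrt2(B+K)$. By Cauchy--Schwarz and \eqref{eq:rho}, the first inner product on the right is at most $2\|r-\dot r\|_T\sqrt{\log\rho(T)}$. The integrand of the second is at most
\[
K|x-\eta|\le\lambda|x-\eta|^2+K^2/(4\lambda),
\]
and $\int_0^\infty dt/\lambda=1$. Adding \eqref{eq:main} proves the claim.
\end{proof}

We write $h\approx h'$ if $h-h'=f+c$, with $c$ constant and $\lambda|f|+|\dot f|$ bounded. This is an equivalence relation. A signal that converges exponentially and has bounded derivative is $\approx0$.

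\section{Finite Regret under Unknown Latency}\label{sec:finite}
A fixed linear compensator does not protect replicator dynamics against all minimum-phase channels.

\begin{example}
Let $x=\sigma(k(s)y)$, where $k(s)$ is $1/s$ plus a stable proper rational function. Choose $\omega>0$ with $k(j\omega)\ne0$. The minimum-phase filters $g(s)=((1+as)/(1+a's))^3$, with $a,a'>0$, attain every phase at $j\omega$. For one of them, $g(j\omega)k(j\omega)$ is real and negative. Under $p=\sin(\omega t)e_1$, the weight $x_1$ then approaches a strictly decreasing function of $\sin(\omega t)$. The average reward is negative while $e_2$ earns zero, so regret is linear.
\end{example}

We now construct one feature map that serves all channels. Let $Y(t)=\int_0^ty$ and $\delta(t)=1/\lambda(t)$. For each action $i$, form the difference quotients and window sums
\begin{align*}
\phi_{i,l}(t)&=\delta(t)^{-l}\sum_{j=0}^l(-1)^j\binom ljY_i(t-j\delta(t)),&&l\in\mathbb N,\\
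\psi_{i,a}(t)&=\frac{Y_i(t)-Y_i(t-a)}{1+a},&&a>0,
\end{align*}
where $\mathbb N=\{1,2,\dots\}$. Denote these signals collectively by $\varphi_{i,\alpha}$, with $\alpha$ in the disjoint union $\mathcal A=\mathbb N\sqcup(0,\infty)$. For each level $L\in\mathbb N$, let $q=q_{i,\alpha,L}$ solve
\begin{equation}\label{eq:tracker}
\dot q=\sat_2\Bigl(\lambda(t)\bigl(\sat_1(\varphi_{i,\alpha}/L)-q\bigr)\Bigr),\quad q(0)=0 .
\end{equation}
Then $|q|\le1$ and $|\dot q|\le2$ for every input.

Give $\mathcal A$ the measure with mass $1/l!$ at $l\in\mathbb N$ and density $(1+a)^{-2}$ on $(0,\infty)$. Give level $L$ the mass $2^{-L}$. Let $\mu$ be the product measure on $\mathcal A\times\mathbb N$, scaled to have total mass $1/4$. Set $\cH=L^2(\mu)^n$ and
\begin{equation}\label{eq:features}
(\Phi(t)u)_i=\int q_{i,\alpha,L}(t)\,u_i(\alpha,L)\,d\mu .
\end{equation}
By Cauchy--Schwarz, $\|\Phi\|\le1/2$ and $\Phi$ is $1$-Lipschitz in $t$. We call (AHO-P) with this feature map the \emph{universal dynamics}. It depends only on $n$.

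\begin{proposition}\label{prop:represent}
Suppose $y_i$ and its weak derivatives up to order $m\ge0$ are bounded by $K$ on $(0,\infty)$. Let $\kappa$ be the impulse response of a stable strictly proper rational function, and let
\[
h=\sum_{l=1}^mc_l\,y_i^{(l-1)}+\kappa*y_i .
\]
Then $(\Phi u)_i\approx h$ for some $u_i\in L^2(\mu)$. Both $u_i$ and the bound implicit in $\approx$ depend only on $K,m,\kappa$, and the $c_l$.
\end{proposition}

\begin{proof}
We omit the index $i$. For $l\le m$ and $t\ge m+1$,
\[
\phi_l(t)=\int_{[0,1]^l}y^{(l-1)}\bigl(t-\delta(t)(s_1+\dots+s_l)\bigr)\,ds .
\]
On this time range, $\phi_l$ is therefore bounded by $K$, is $(m+1)K$-Lipschitz, and satisfies $|\phi_l-y^{(l-1)}|\le mK\delta$. Each $\psi_a$ is bounded by $K$ and is $2K$-Lipschitz.

Fix $L\in\mathbb N$ with $L\ge(m+2)K$. Let $\varphi$ be any of these signals, and let $q$ be its tracker \eqref{eq:tracker} at level $L$. For $t\ge m+1$, the signal $\varphi/L$ is bounded by $1$ and is $1$-Lipschitz. While $|\varphi/L-q|>2\delta$, the tracker moves toward $\varphi/L$ at speed $2$. Since $|2\dot\delta|\le1/2$ for $t\ge1$, the quantity $|\varphi/L-q|-2\delta$ decreases at rate at least $1/2$ while it is positive. It starts below $2$, so
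\begin{equation}\label{eq:track}
|Lq-\varphi|\le2L\delta\quad\text{for }t\ge m+5 .
\end{equation}

Integration by parts gives
\[
(\kappa*y)(t)=-\int_0^\infty\kappa'(a)(1+a)\psi_a(t)\,da .
\]
Consider the finite signed measure on $\mathcal A\times\{L\}$ with mass $Lc_l$ at each $l\le m$ and density $-L\kappa'(a)(1+a)$ on $(0,\infty)$. Let $u$ be its density with respect to $\mu$. Because $\kappa'$ decays exponentially, $u$ is bounded and hence lies in $L^2(\mu)$. By \eqref{eq:track}, $|\Phi u-h|\le C\delta$ for $t\ge m+5$. Both $\Phi u$ and $h$ are bounded and Lipschitz on $\R_+$, which completes the proof.
\end{proof}

\begin{theorem}[Universal finite regret]\label{thm:finite}
The universal dynamics has finite regret through every minimum-phase channel.
\end{theorem}

\begin{proof}
Fix $M$ and an action $i$, and let $m$ be the relative degree of $g_i$. The derivatives of $y_i$ up to order $m$ are linear combinations of $\chi_i$ and $p_i$. They are therefore bounded in terms of $M$ and the channel.

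Since $g_i(0)=1$ and all zeros of $g_i$ have negative real part,
\[
\frac{g_i(s)^{-1}-1}{s}=\sum_{l=1}^mc_ls^{l-1}+\hat\kappa(s),
\]
where $\hat\kappa$ is stable and strictly proper. Let $\kappa$ be its impulse response. The zero-state output $y_i^\circ=y_i-w_i$ has vanishing derivatives of orders below $m$ at $t=0$. Taking Laplace transforms shows that
\[
\int_0^t(p_i-y_i^\circ)=\sum_{l=1}^mc_l\,(y_i^\circ)^{(l-1)}+\kappa*y_i^\circ .
\]
The free response $w_i$ and its derivatives decay exponentially. Replacing $y_i^\circ$ by $y_i$ thus changes each side by a signal $\approx0$. Proposition \ref{prop:represent}, applied to each action, now gives $b\approx\Phi u$. The vector $u$ and all bounds depend only on $M$ and the channel. Proposition \ref{prop:residual} with $r=0$ yields $R_T\le C_0$.
\end{proof}

The next bound needs no model of the perturbation. It covers every channel, as well as nonlinear or time-varying latency and measurement noise that satisfy its two inequalities.

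\begin{theorem}[Bounded backlog]\label{thm:backlog}
If $|b|\le B$ and $|p-y|\le B$, then the universal dynamics satisfies, for all $T$,
\[
R_T\le4+3B+4B\sqrt{T\log(1+16B^2T)} .
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:residual} with $r=b$ and $u,f,c$ equal to zero. With $J=4B\sqrt T$ and $\rho=\rho(T)$,
\[
R_T\le4+3B+J\sqrt{\log\rho}-\rho .
\]
If $\rho\ge J^2$, then $J\sqrt{\log\rho}\le J\sqrt\rho\le\rho$. Otherwise $\log\rho\le\log(1+J^2)$.
\end{proof}

\section{Unavoidable Fragility}\label{sec:lower}
This section shows that Theorems \ref{thm:finite} and \ref{thm:backlog} are sharp. In both constructions, the true and observed payoffs of actions $2,\dots,n$ are zero. We use independent uniform signs $\varepsilon_k$ and Khintchine's inequality in the form
\begin{equation}\label{eq:khintchine}
\E\max\Bigl\{0,\sum_ka_k\varepsilon_k\Bigr\}\ge\Bigl(\tfrac18\sum_ka_k^2\Bigr)^{1/2}.
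\end{equation}
The dead-time case below is the familiar block construction for delayed feedback; see \cite{weinberger}.

\begin{theorem}\label{thm:nmp}
For every nonminimum-phase channel there is $c>0$ with the following property. For every learner, even one designed for this channel, and all large $T$, some payoff with $\sup|p|\le1$ and some $|\chi(0)|\le1$ give $R_T\ge c\sqrt T$.
\end{theorem}

\begin{proof}
Relabel the actions so that $g_1$ has the dead time or the zero. We construct pulses $\pi_k$ supported in $[0,k\ell)$, together with initial states $\chi^k$, whose output vanishes on $[0,k\ell)$.

If $\tau_1>0$, take $\ell=\tau_1$ and $\chi^k=0$, and let $\pi_k$ be the indicator of $[(k-1)\ell,k\ell)$.

Otherwise $g_1(a)=0$ for some $a$ with $\operatorname{Re}a>0$. Take $\ell=1$ and
\begin{align*}
\pi_k(t)&=\beta\operatorname{Re}\bigl(ae^{a(t-k)}\bigr),\qquad0\le t<k,\\
\chi^k&=\beta\operatorname{Re}\bigl(ae^{-ak}(aI-A_1)^{-1}B_1\bigr).
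\end{align*}
The output on $[0,k)$ is $\beta\operatorname{Re}(ae^{a(t-k)}g_1(a))=0$. Summing geometric series shows that $\sum_k|\pi_k(t)|\le1$ and $\sum_k|\chi^k|\le1$ for small $\beta>0$. Also,
\[
\int\pi_k=\beta(1-\operatorname{Re}e^{-ak})\ge\beta(1-e^{-\operatorname{Re}a}).
\]

In either case, set $p_1=\sum_k\varepsilon_k\pi_k$ and $\chi_1(0)=\sum_k\varepsilon_k\chi^k$, summing over $1\le k\le T/\ell$. By linearity, $y$ on $[0,k\ell)$ does not depend on $\varepsilon_k$. The same is then true of $x$, so $\E\int\varepsilon_k\pi_kx_1=0$. The learner's expected reward is zero. Comparing with the better of $e_1$ and $e_2$ and using \eqref{eq:khintchine} gives $\E R_T\ge c\sqrt T$. Some choice of signs attains this bound.
\end{proof}

Under bounded backlog, regret $O(\sqrt T)$ is easy to obtain if finite regret is given up. For $x=\sigma(Y/\sqrt T)$, the standard bound \cite{kwon} is $\langle y,\bar x-x\rangle_T\le\sqrt T\log n$. If $y$ and $b$ are bounded, integration by parts gives $\langle\dot b,\bar x-x\rangle_T=O(\sqrt T)$. The logarithm in Theorem \ref{thm:backlog} is exactly the cost of keeping finite regret, as we now show. A similar logarithm appears in the different trade-off between regret to the best and to the average expert \cite{evendar}.

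\begin{theorem}\label{thm:price}
Suppose a learner satisfies $\sup_TR_T\le R_0<\infty$ whenever $p=y$ and $\sup|y|\le1$. Then, for all large $T$, there are signals with $|y|\le1$, $|p-y|\le2$, and $|b|\le1$ for which
\[
R_T\ge\tfrac18\sqrt{T\log T}.
\]
\end{theorem}

\begin{proof}
Let $J=\lfloor\frac12\log_2T\rfloor$ and $m=\lfloor T/J\rfloor-1$. Form $J$ consecutive phases of length $m+1$. Let $\varepsilon(t)$ be a fresh sign on each of the first $m$ unit intervals of each phase, and zero elsewhere. In phase $j$, put $a_j=2^{j-J}$ and
\[
y_1(t)=a_j\varepsilon(t-1),\quad p_1(t)=y_1(t)+\varepsilon(t)-\varepsilon(t-1).
\]
Both signals vanish after the last phase. Since $b_1(t)=\int_{t-1}^t\varepsilon$, the three stated bounds hold.

Let $S_j=\E\int_0^{j(m+1)}y_1x_1\,dt$, so $S_0=0$. The learner sees only $y$, so it acts as it would if $y$ were the true payoff. Its guarantee and \eqref{eq:khintchine} imply
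\[
S_j\ge a_j\sqrt{m/8}-R_0 .
\]
The sign $\varepsilon(t)$ is independent of $y$ on $[0,t]$, so $\E\int\varepsilon x_1=0$. In phase $j$, we have $p_1-\varepsilon=(1-a_j^{-1})y_1$. Summation by parts, using $a_J=1$, gives
\begin{align*}
\E R_T(e_2)&=\sum_{j=1}^J(a_j^{-1}-1)(S_j-S_{j-1})=\sum_{j=1}^{J-1}\frac{S_j}{2a_j}\\
&\ge(J-1)\sqrt{m/32}-2^JR_0 .
\end{align*}
Since $2^J\le\sqrt T$, the right side is $(1-o(1))\frac18\sqrt{T\log_2T}$. This exceeds $\frac18\sqrt{T\log T}$ for large $T$.
\end{proof}

\begin{tcolorbox}
\textbf{Regret under Unknown Latency}:
\begin{itemize}
\item For a channel with no imaginary-axis zeros, the following are equivalent: it is minimum phase; some learner has finite regret through it; the universal dynamics has finite regret through it.
\item Under bounded backlog, the optimal rate for finite-regret learners is $\sqrt{T\log T}$, and the universal dynamics attains it.
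\end{itemize}
\end{tcolorbox}

\section{Convergence in Contractive Games}\label{sec:games}
We now close the loop with $p=F(x)$. Payoffs then vary only as much as the strategy does, and the obstruction of Theorem \ref{thm:nmp} disappears.

For Lipschitz $F$, the closed loop is a retarded equation in $(z,\zeta,\xi,\eta,\rho,q,Y,\chi)$, with $q,\zeta\in\cH$ and $\dot\zeta_i=x_i\dot q_i$. Its right side is locally Lipschitz in the supremum norm of the past trajectory. Indeed, $\phi_{i,l}$ is $(2\lambda)^l$-Lipschitz in $Y$, and $\sum_l(2\lambda)^{2l}/l!<\infty$. Picard iteration gives a unique solution. It is global because $p$, $y$, $q$, and $\dot q$ are bounded and the estimates preceding \eqref{eq:rho} apply.

\begin{theorem}[Universal convergence]\label{thm:games}
Connect the universal dynamics to any Lipschitz game $F$ through any channel, with any initial channel state. Then $\sup_TR_T<\infty$. If $F$ is contractive, then
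\[
\operatorname{dist}\bigl(x(t),\mathbb{NE}(F)\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
\emph{Matching the mean latency.} Let $d_i=\int_0^\infty\bar\gamma_i$ and $\kappa_i(a)=d_ie^{-a}$. Proposition \ref{prop:represent} with $m=0$ gives $u$ such that $(\Phi u)_i\approx\kappa_i*y_i$ for all $i$. By \eqref{eq:backlog} and the decay of $w_i$,
\[
b\approx\Phi u+r,\qquad r_i=(\bar\gamma_i-\kappa_i*\gamma_i)*p_i .
\]
The signal $r$ is bounded, and its kernel has integral $d_i-d_i=0$. Differentiating,
\[
\dot r_i=(p_i-\gamma_i*p_i)-(d_i\gamma_i-\kappa_i*\gamma_i)*p_i .
\]
Thus $r_i-\dot r_i=\nu_i*F_i(x)$, where $\nu_i$ is a signed measure with exponential tails and total mass zero. Consequently $P_i(t)=\nu_i([0,t])$ decays exponentially. We have
\begin{multline*}
\nu_i*F_i(x)=\nu_i*\bigl(F_i(x)-F_i(\xi)\bigr)\\
+P_i\,F_i(\xi(0))+P_i*\tfrac{d}{dt}F_i(\xi).
\end{multline*}
Both $|F(x)-F(\xi)|$ and $|\frac d{dt}F(\xi)|$ are at most $C|x-\xi|$. Young's convolution inequality gives
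\[
\|r-\dot r\|_T\le C(1+\|x-\xi\|_T).
\]

\emph{Finite regret.} By \eqref{eq:rho}, the right side of \eqref{eq:residual} is now at most $C(1+\log\rho(T))$. Since $C\log\rho-\rho/2$ is bounded above,
\begin{equation}\label{eq:game}
R_T(\bar x)+\tfrac12\rho(T)+\tfrac14\|\theta(T)-u\|^2\le C .
\end{equation}
This proves the first claim.

\emph{Bounded states.} Let $F$ be contractive and $x^*\in\mathbb{NE}(F)$. Then
\[
F(x)^\top(x^*-x)\ge F(x^*)^\top(x^*-x)\ge0,
\]
so $R_T(x^*)\ge0$. By \eqref{eq:game}, $\rho$ and $\theta$ are bounded. Hence $\zeta$ is bounded, and $x-\xi\in L^2(\R_+)$ by \eqref{eq:rho}. The score equation says that $\dot z+z/\rho$ is bounded. As $1\le\rho\le C$, the signals $z$, $\dot z$, and $N=v-x$ are bounded too.

\emph{The strategy is Lipschitz.} Write $N=c-\eta-Qx$, where
\[
c=\frac{z-\Phi\zeta}\rho-\xi,\qquad Q=I-\frac{\Phi\Phi^*}\rho\succeq\tfrac34I .
\]
The preceding bounds and $\|\dot\Phi\|\le1$ give $|\dot c-\dot Qx|\le K$ for some $K$. The signal $x$ is locally Lipschitz, and $N(t)$ lies in the normal cone of $\Delta_n$ at $x(t)$. Monotonicity of the normal cone gives $\dot x^\top\dot N\ge0$, and so
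\begin{equation}\label{eq:speed}
\tfrac34|\dot x|^2+\lambda\dot x^\top(x-\eta)\le K|\dot x| .
\end{equation}
In particular, $\lambda\dot x^\top(x-\eta)\le K^2/3$. For $W=\lambda^2|x-\eta|^2$ and $t\ge1$, it follows that
\[
\dot W\le\lambda K^2-\bigl(2\lambda-2\dot\lambda/\lambda\bigr)W\le\lambda(K^2-W).
\]
Thus $W$ is bounded, and \eqref{eq:speed} shows that $\dot x$ is bounded. Being Lipschitz and square integrable, $x-\xi$ tends to zero.

\emph{Limit points are Nash equilibria.} Suppose $t_k\to\infty$ and $x(t_k)\to\hat x$, and fix $\ell>0$. Since $\dot\xi=x-\xi\to0$, we have $x\to\hat x$ uniformly on the intervals $[t_k,t_k+\ell]$. Moreover, $F(x)-N=\dot b+\dot z$ with $b$ and $z$ bounded. Hence
\[
\Bigl|\int_{t_k}^{t_k+\ell}\bigl(F(x)-N\bigr)\,dt\Bigr|\le C,
\]
with $C$ independent of $k$ and $\ell$. For $\bar x\in\Delta_n$, we have $(\bar x-\hat x)^\top N\le(x-\hat x)^\top N$, and the right side tends to zero uniformly on these intervals. Letting $k\to\infty$ gives
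\[
\ell\,(\bar x-\hat x)^\top F(\hat x)\le\sqrt2\,C .
\]
Since $\ell$ is arbitrary, $\hat x\in\mathbb{NE}(F)$. Compactness of $\Delta_n$ completes the proof.
\end{proof}

\begin{remark}
Convergence and finite regret also hold in Lipschitz contractive games with several populations, each running its own copy of the dynamics on its own observations. Summing \eqref{eq:residual} over populations gives a right side of at most $C(1+\sum_j\log\rho_j)$, and the regrets against a Nash equilibrium have nonnegative sum. Thus every $\rho_j$ and $\theta_j$ is bounded. Then \eqref{eq:residual} bounds each individual regret, and the remaining steps apply to each population separately.
\end{remark}

\section{CONCLUSIONS}
The fragility found in \cite{aps} can be removed for all minimum-phase latencies by a single learner that knows none of them. For dead times and right-half-plane zeros, no learner can remove it. The same learner has the optimal $\sqrt{T\log T}$ regret under bounded backlog, and it converges in every Lipschitz contractive game through every channel.

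Some questions remain open. We have not decided finite regret for the borderline channels with imaginary-axis zeros. For a fixed nonminimum-phase channel, our upper and lower bounds for the universal dynamics differ by a factor $\sqrt{\log T}$. Finally, the universal dynamics is infinite dimensional and has growing bandwidth, and Theorem \ref{thm:finite} assumes exact observation of $y$. It would be useful to know which families of channels admit a common finite-dimensional, time-invariant learner with finite regret.

\end{document}
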